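\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}

\title{High-dimensional variable selection under feedback via backward sweeps:
Exact recovery, the sharp signal threshold, and the limits of cumulative summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many data streams the covariates are chosen in response to earlier outcomes, by a policy that is unknown and need not stabilize. We determine the signal strength needed to recover the support of an $s$-sparse vector in $\mathbb R^p$ from $N$ such observations. Suppose the covariates are conditionally sub-Gaussian with conditional second moment at least $m_0I$, and $s\log p=o(N)$. We prove that the minimax threshold for exact recovery in the linear model is $\sigma(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt{m_0N}$. This is the threshold for independent isotropic covariates, including the constant. In contrast, every method based on the cumulative Gram matrix of the data needs signals of order $\sigma\sqrt{s/N}$. This covers best subset selection and all penalized least squares estimators. Our procedures run gradient steps through the stream from the newest block to the oldest. The sharp constant is attained by exhaustive search. A fast hard thresholding version attains the threshold up to a constant factor once $N\gtrsim s\log p$, and has oracle accuracy uniformly in time. We also extend this version to generalized linear models.
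\end{abstract}

\section{Introduction}
Recommender systems, adaptive trials and feedback controllers decide what to observe next from what they have already seen. A basic model for the resulting stream is
\begin{equation}\label{model}
y_t=x_t^\top\beta^*+\xi_t,\qquad t=1,2,\ldots,
\end{equation}
where the law of $x_t\in\mathbb R^p$ may depend in an unknown way on all earlier covariates and responses. We call this dependence \emph{feedback}. The support $S^*$ of $\beta^*$ has at most $s$ elements, and we write $\bmin=\min_{j\in S^*}|\beta_j^*|$. This paper asks how large $\bmin$ must be for $S^*$ to be identified from $N$ observations.

\subsection{Related work and contribution}
\paragraph{Signal strength in online learning}
\citet{Liu26} pointed out that a growing stream helps twice. It reduces the noise, and it eventually lifts every nonzero coefficient above the selection threshold. Their AD-IHT algorithm applies iterative hard thresholding \citep{BD09} to cumulative summary statistics. It attains the oracle $\ell_2$ rate and almost full support recovery once $\bmin\gtrsim\sqrt{\log(bp)/N}$, where $b$ counts the batches. They verify its conditions for independent observations and a first batch of size $s^2$ times logarithmic factors, and they leave adaptively collected data as an open direction. \citet{Gao26} and \citet{YS26} give further online estimators, and \citet{Shen26} study stochastic gradient descent with support expansion for dependent data.

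An oracle $\ell_2$ error of order $\sqrt{s/N}$ guarantees exact selection only when $\bmin\gtrsim\sqrt{s/N}$. For independent data the error is spread evenly over the coordinates, and much weaker signals suffice. Feedback can concentrate the error on one coordinate.

\begin{mdframed}\itshape
\textbf{Question 1:} Do cumulative summary statistics still permit exact selection at $\bmin\asymp\sqrt{(\log p)/N}$ under feedback?
\end{mdframed}

\paragraph{Adaptively collected data}
The classical theory of least squares under feedback assumes that the Gram matrix stabilizes \citep{LW82}. For unrestricted designs in dimension $d$, the error in one coordinate can be inflated by a factor $\sqrt d$ \citep{Lat23,Kha21}. Positive results use predictable weights in low dimension \citep{DMST18}, known selection probabilities \citep{LKW25}, or a small number of adaptive coordinates \citep{Lin23}.

The closest high-dimensional work is the online debiasing of \citet{DJM23}, which treats autoregressions and batched designs with $s=o(\sqrt N/\log p)$. A debiased estimator has a remainder of order $(s\log p)/N$, so thresholding it reaches the optimal signal level only when $N\gtrsim s^2\log p$. When the signal and noise may be chosen after the design, about $s^2$ samples are in fact necessary for optimal $\ell_\infty$ recovery \citep{CLTZ26}.

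\begin{mdframed}\itshape
\textbf{Question 2:} Can an efficient algorithm select exactly at $\bmin\asymp\sqrt{(\log p)/N}$ with only $N\asymp s\log p$ observations, knowing nothing about the policy?
\end{mdframed}

\paragraph{Sharp thresholds}
For independent $\mathcal N(0,m_0I_p)$ covariates and noise level $\sigma$, and in the matching sequence model, exact recovery has a phase transition at
\begin{equation}\label{astar}
a^*=\frac{\sigma\left(\sqrt{2\log p}+\sqrt{2\log s}\right)}{\sqrt{m_0N}};
\end{equation}
see \citet{GJWY12}, \citet{BNST18} and \citet{NT20}. The procedures behind these results rely on nearly orthogonal columns that are independent of the noise. Feedback removes both properties.

\begin{mdframed}\itshape
\textbf{Question 3:} By how much does feedback raise the threshold \eqref{astar}?
\end{mdframed}

\paragraph{Main contributions}
Our main result, Theorem~\ref{th:sharp}, is that feedback does not raise the threshold at all. Over all policies that keep the conditional second moment above $m_0I$, the minimax threshold is $(1+o(1))a^*$ throughout the range $s\log p=o(N)$ (\textbf{Question 3}). Theorem~\ref{th:linear} attains $a^*$ up to a constant factor with a fast algorithm, as soon as $N\gtrsim s\log p$ (\textbf{Question 2}). Neither result assumes stability, incoherence, a sparse precision matrix or known selection probabilities. Theorem~\ref{th:summary} shows that cumulative summaries need $\bmin\gtrsim\sqrt{s/N}$, so they lose a factor $\sqrt{s/\log p}$ (\textbf{Question 1}). To our knowledge, exact recovery under general feedback at the optimal signal strength and sample size was not previously known, even up to constants.

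\subsection{Notation}
We write $[p]=\{1,\ldots,p\}$ and assume $p\ge3$ and $1\le s\le p$. The Euclidean norm is $\|\cdot\|$. For $S\subset[p]$, the map $P_S$ sets the coordinates outside $S$ to zero, and $P_*=P_{S^*}$. The hard thresholding map $\cT_\lambda$ sets to zero the coordinates of absolute value below $\lambda$. We write $u\lesssim v$ for $u\le Cv$. Constants $c,C$ may change between lines. They depend only on the fixed parameters in the assumptions, and never on $N,p,s,\beta^*$, the confidence level or the policy.

\section{Methodology}
\subsection{Preliminary}
Cut the $N$ observations into consecutive blocks $\cI_1,\ldots,\cI_B$ of sizes $n_1,\ldots,n_B$, with $\cI_1$ the oldest. Let $f_b$ be the average loss on block $b$, assumed twice continuously differentiable. Given curvature bounds $0<m<M$, put
\[
\eta=\frac2{m+M},\qquad \rho=\frac{M-m}{M+m},\qquad q=\frac{1+\rho}2,\qquad G_b(\theta)=\theta-\eta\nabla f_b(\theta).
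\]
Note that $\rho\le q^2<1$. For model \eqref{model} with loss $\frac12(y-x^\top\theta)^2$,
\begin{equation}\label{step}
G_b(\theta)-\beta^*=(I-\eta H_b)(\theta-\beta^*)+\eta\zeta_b,\qquad
H_b=\frac1{n_b}\sum_{t\in\cI_b}x_tx_t^\top,\quad \zeta_b=\frac1{n_b}\sum_{t\in\cI_b}x_t\xi_t .
\end{equation}
The data are adapted to a filtration $(\cF_t)$, which may also record the policy's private randomness. A weight $w_t$ is \emph{predictable} if it is determined by $\cF_{t-1}$ and $x_t$. For such weights $\sum_tw_t\xi_t$ is a martingale sum, whatever the policy.

\subsection{Revisit cumulative summaries}
In the linear model, the least squares loss depends on the data only through
\begin{equation}\label{summary}
\Big(\sum_tx_tx_t^\top,\ \sum_tx_ty_t,\ \sum_ty_t^2\Big).
\end{equation}
The same holds for the Lasso, nonconvex penalized estimators, best subset selection and AD-IHT with a cold start.

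\paragraph{Limitation}
Suppose $S^*$ were known. Least squares would weight $\xi_t$ by the inverse of the full Gram matrix. That matrix involves later covariates, which may have been chosen in response to $\xi_t$, so the weights are not predictable. A policy can find the direction in which the early noise has accumulated and then correlate a null covariate with it. An error of size $\sqrt{s/N}$ then appears in that one coordinate. Gradient steps taken in arrival order also have unpredictable weights, since by \eqref{step} they multiply $\zeta_b$ by matrices from later blocks.

\subsection{Backward decomposition framework}
We therefore take the steps in the opposite order. Define the \emph{oracle path} by
\begin{equation}\label{oracle}
\theta^\circ_{B+1}=\beta^*,\qquad z_b^\circ=G_b(\theta^\circ_{b+1}),\qquad \theta_b^\circ=P_*z_b^\circ,\qquad b=B,\ldots,1 .
\end{equation}
It is used only in the analysis. In the linear model, unrolling \eqref{step} gives, for every vector $v$,
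\begin{equation}\label{back}
v^\top(z_b^\circ-\beta^*)=\eta\sum_{i=b}^Bu_i^\top\zeta_i,\qquad u_b=v,\quad u_{i+1}=P_*(I-\eta H_i)u_i .
\end{equation}
Now $u_i$ involves only blocks older than $\cI_i$. Every coordinate of $z_b^\circ-\beta^*$, on or off the support, is thus a martingale sum.

\begin{remark}
Products of contractions give predictable weights in the $W$-decorrelation of \citet{DMST18}, and reversing the order of gradient steps is the idea of reverse experience replay \citep{KNJN21}. Both are linear methods on a fixed set of coordinates. A selected set depends on the whole stream, so \eqref{back} is no longer a martingale identity when that set replaces $S^*$. Our approach is to use probability only for the single path \eqref{oracle}, and to prove deterministically that repeated nonlinear sweeps contract to it.
\end{remark}

\subsection{Algorithm implementation}
Let $L$ be the least positive integer with
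\begin{equation}\label{L}
q^L+3\sum_{b>L}b^3q^{b-1}\le\tfrac14,
\end{equation}
and set $R_0=\lceil\log_2(4\sqrt s)\rceil$ and $B=LR_0$. For $N\ge4B$, take $n_b=\lfloor\frac N4(b^{-2}+B^{-1})\rfloor$ for $b\ge2$, and give the remaining observations to $\cI_1$. Then
\begin{equation}\label{sizes}
n_b\ge\tfrac N8\left(b^{-2}+B^{-1}\right),\qquad b\in[B].
\end{equation}

\noindent\textbf{Step 1:} Compute a pilot $\gamma$ from the first block, with decreasing thresholds as in \citet{Nd20} and \citet{Liu26}.

\noindent\textbf{Step 2:} Sweep backward through the blocks. Keep the support frozen on the small blocks $b>L$. Let variables enter and leave on the large blocks $b\le L$.

\noindent\textbf{Step 3:} Repeat Step 2, starting $L$ blocks deeper each time until all blocks are in use.

\begin{algorithm}[ht]
\caption{\textsc{Backward iterative hard thresholding}}\label{alg}
\begin{algorithmic}[1]
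\Require $s,m,M$, noise scale $\nu$, threshold $\lambda$, number of sweeps $R\ge R_0$
\State $\gamma\gets0$, \ $\tau\gets\max\{\|G_1(0)\|_\infty,\ \nu/(1-q)\}$
\While{$\tau>\nu/(1-q)$}
\State $\tau\gets\max\{\sqrt q\,\tau,\ \nu/(1-q)\}$, then $\gamma\gets\cT_\tau G_1(\gamma)$
\EndWhile
\State $\theta\gets\cT_\lambda\gamma$
\For{$r=1,\ldots,R$}
\State $S\gets\supp(\theta)$
\For{$b=\min(Lr,B),\ldots,2,1$}
\State $\theta\gets P_SG_b(\theta)$ if $b>L$, and $\theta\gets\cT_\lambda G_b(\theta)$ otherwise
\EndFor
\EndFor
\State \Return $\hat\beta=\theta$ if $\|\theta-\gamma\|\le2\sqrt s\lambda$, and $\hat\beta=\gamma$ otherwise
\end{algorithmic}
\end{algorithm}

Two features of this schedule avoid a loss of $\log s$. First, thresholding takes place only on blocks of size proportional to $N$, so $\lambda$ can have the optimal order. Second, a deep block is visited only after the number of false selections has fallen, so it needs to be well conditioned only on sets close to $S^*$.

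\paragraph{Storage}
In the linear model it suffices to keep the summaries \eqref{summary} separately for each block. This takes $O(p^2\log(2s))$ numbers, and each observation is read once. After the pilot, the algorithm evaluates at most $RB$ gradients.

\section{Theory}
\subsection{General results}
This subsection is deterministic and applies to any loss. We say that $f_b$ satisfies RSS$(k)$ if, for every $T\supset S^*$ with $|T\setminus S^*|\le k$ and every $\theta$ supported on $T$, the eigenvalues of $(\nabla^2f_b(\theta))_{T,T}$ lie in $[m,M]$.

\begin{assumption}[Localized strong convexity and smoothness]\label{as:rss}
For each $b\in[B]$, the loss $f_b$ satisfies RSS$(1+C_ss/b^2)$.
\end{assumption}

\begin{assumption}[Entrywise control of the oracle path]\label{as:path}
We have $\|G_1(\beta^*)-\beta^*\|_\infty\le\nu$, and $\|z_b^\circ-\beta^*\|_\infty\le\nu b^3$ for each $b\in[B]$.
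\end{assumption}

Assumption~\ref{as:rss} is a localized form of the per-batch condition of \citet{Liu26}. It allows any condition number $M/m$. Assumption~\ref{as:path} will follow from \eqref{back}.

\begin{theorem}[Contraction to the oracle path]\label{th:general}
There are constants $C_s,C_\lambda$, depending only on $m$ and $M$, such that under Assumptions~\ref{as:rss} and~\ref{as:path}, Algorithm~\ref{alg} with $\lambda=C_\lambda\nu$ satisfies $\|\hat\beta-\beta^*\|\le3\sqrt s\lambda$. If moreover $\bmin\ge2\lambda/(1-q)$, then
\[
\sign(\hat\beta)=\sign(\beta^*),\qquad
\|\hat\beta-\theta_1^\circ\|\le4^{R_0-R}\lambda+s^{-1}\|\theta_1^\circ-\beta^*\| .
\]
\end{theorem}

\subsection{The linear model under feedback}
\begin{assumption}[Noise]\label{as:noise}
For all $t$ and all real $u$, $\EE(e^{u\xi_t}\mid\cF_{t-1},x_t)\le e^{\sigma^2u^2/2}$.
\end{assumption}

\begin{assumption}[Exploration]\label{as:design}
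There are constants $0<m_0\le M_0$ and $K$ such that, for all $t$ and all unit vectors $v$,
\[
m_0\le\EE\{(v^\top x_t)^2\mid\cF_{t-1}\}\le M_0,\qquad
\EE\big(e^{(v^\top x_t)^2/K^2}\mid\cF_{t-1}\big)\le2 .
\]
\end{assumption}

The conditional law of $x_t$ may change arbitrarily after every observation. For example, consider a bandit with a fixed number of arms and fresh, well-conditioned sub-Gaussian contexts. Assumption~\ref{as:design} holds if a uniformly random arm is played with a fixed positive probability, whatever is done in the other rounds.

\begin{theorem}[Efficient exact recovery]\label{th:linear}
Consider model \eqref{model} under Assumption~\ref{as:noise}. Fix $\alpha\in(0,1/2]$ and a unit vector $v$, and let $\ell=\log(p/\alpha)$. Run Algorithm~\ref{alg} with $\nu=C_\nu\sigma\sqrt{\ell/N}$, $\lambda=C_\lambda\nu$ and $R=R_0+\lceil\log\ell\rceil$, where $C_\nu$ is a large constant.
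\begin{enumerate}
\item On an event of probability at least $1-\alpha/2$, Assumption~\ref{as:rss} implies the following. We have $\|\hat\beta-\beta^*\|\le C\sigma\sqrt{s\ell/N}$. If $\bmin\ge C\sigma\sqrt{\ell/N}$, then $\sign(\hat\beta)=\sign(\beta^*)$ and
\begin{equation}\label{rates}
\|\hat\beta-\beta^*\|\le C\sigma\sqrt{\frac{s+\log(1/\alpha)}N},\qquad
|v^\top(\hat\beta-\beta^*)|\le C\sigma\sqrt{\frac{\log(1/\alpha)}N}.
\end{equation}
\item If Assumption~\ref{as:design} holds and $N\ge Cs\ell$, then Assumption~\ref{as:rss} holds with $(m,M)=(m_0/2,2M_0)$ with probability at least $1-\alpha/2$.
\end{enumerate}
\end{theorem}

For $s\le p^{1-c}$ the sample size cannot be improved at this signal level. Even for independent Gaussian data, Fano's inequality requires $N\log(1+m_0s\bmin^2/\sigma^2)\gtrsim s\log(p/s)$ \citep{WWR10}.

\begin{remark}
Part 1 places no distributional condition on the covariates. Part 2 uses only the one-direction bound \eqref{bern}. That bound also holds for stationary Gaussian processes whose spectral density has eigenvalues bounded above and below \citep[Propositions 2.3 and 2.4]{BM15}. Applied row by row, the theorem thus recovers the whole graph of a vector autoregression of this kind from $O(s\log p)$ steps, without an irrepresentability condition.
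\end{remark}

For an unending stream, apply Algorithm~\ref{alg} to each epoch $(2^i,2^{i+1}]$, $i\ge1$, at level $\alpha/\{i(i+1)\}$. Let $\hat\beta_t$ be the output of the last epoch completed by time $t$. That epoch has more than $t/4$ observations, so a union bound gives the following.

\begin{corollary}[Uniformity in time]
Let Assumptions~\ref{as:noise} and~\ref{as:design} hold, fix a unit vector $v$, and put $h_t=\log(\alpha^{-1}\log t)$. With probability at least $1-\alpha$, the following holds for all $t\ge4$ with $t\ge Cs(\log p+h_t)$. We have $\|\hat\beta_t-\beta^*\|\le C\sigma\sqrt{s(\log p+h_t)/t}$. Whenever $\bmin\ge C\sigma\sqrt{(\log p+h_t)/t}$, we also have
\[
\supp(\hat\beta_t)=S^*,\qquad \|\hat\beta_t-\beta^*\|\le C\sigma\sqrt{\frac{s+h_t}t},\qquad
|v^\top(\hat\beta_t-\beta^*)|\le C\sigma\sqrt{\frac{h_t}t}.
\]
\end{corollary}

In the linear model this strengthens the guarantees of \citet{Liu26} in four ways. Feedback is allowed, recovery is exact, the burn-in is linear in $s$, and uniformity in time costs only an iterated logarithm.

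\subsection{The sharp threshold}
Let $\mathcal P(a)$ be the set of all laws of $N$ observations from \eqref{model} that satisfy Assumptions~\ref{as:noise} and~\ref{as:design}, with $|S^*|\le s$ and $\bmin\ge a$. The parameters $\sigma,m_0,M_0,K$ are fixed. We take $K^2\ge8M_0/3$, so that Gaussian designs are included.

\begin{theorem}[Feedback does not move the threshold]\label{th:sharp}
Suppose $p\to\infty$, $s\le p/2$ and $s\log p=o(N)$. Let $a^*$ be given by \eqref{astar}. For every fixed $\varepsilon\in(0,1)$,
\[
\inf_{\hat S}\sup_{\mathcal P((1+\varepsilon)a^*)}\PP(\hat S\ne S^*)\to0,
\qquad
\inf_{\hat S}\sup_{\mathcal P((1-\varepsilon)a^*)}\PP(\hat S\ne S^*)\to1 .
\]
\end{theorem}

Thus independent isotropic sampling is asymptotically least favorable among all exploring policies. The selector in the proof runs backward sweeps on a short final segment of the stream, and corrects their output with the earlier observations. It searches over subsets and is not computationally efficient.

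\begin{theorem}[Cumulative summaries]\label{th:summary}
Suppose $M_0>m_0$, $s\to\infty$ and $s=o(N)$. There is $c>0$ such that every sequence of selectors, possibly randomized, that use the data only through \eqref{summary} satisfies
\[
\liminf\ \sup_{\mathcal P(c\sigma\sqrt{s/N})}\PP(\hat S\ne S^*)\ge\tfrac12 .
\]
\end{theorem}

The proof uses Gaussian data and a policy that changes only once. For each fixed policy, \eqref{summary} is a sufficient statistic under Gaussian noise. The loss arises because the policy is unknown.

\subsection{A GLM example}
Now let $y_t=g'(x_t^\top\beta^*)+\xi_t$, with loss $g(x^\top\theta)-yx^\top\theta$.

\begin{theorem}[GLM under feedback]\label{th:glm}
Suppose $U^{-1}\le g''\le U$ and $g''$ is Lipschitz. Let Assumptions~\ref{as:noise} and~\ref{as:design} hold, and let $N\ge Cs\ell+\{s+\log(1/\alpha)\}^2$. Tune Algorithm~\ref{alg} as in Theorem~\ref{th:linear}, with $(m,M)=(m_0/(2U),2UM_0)$. Then the conclusions of part 1 of that theorem hold with probability at least $1-\alpha$. The constants may now also depend on $g$ and $\sigma$.
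\end{theorem}

Here the gradients are computed from the stored observations, so the storage bound for the linear model does not apply.

\section{Discussion}
Under persistent exploration, feedback costs nothing for exact variable selection in the minimax sense, provided the order of the observations is used. Merging all blocks into one summary discards this order and costs a polynomial factor in signal strength.

Several questions remain. We do not know whether the constant in Theorem~\ref{th:sharp} can be reached in polynomial time throughout $s\log p=o(N)$. The $s^2$ term in Theorem~\ref{th:glm} comes from a second-order remainder, and we do not claim that it is necessary. Finally, our tuning uses an upper bound on the sparsity and the constants in the assumptions, and we have not treated exploration that vanishes over time.

\section{Proof of Theorem \ref{th:general}}
Integrating the Hessian along a segment shows that RSS$(k)$ implies
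\begin{equation}\label{contract}
\|P_T\{G_b(\theta)-G_b(\theta')\}\|\le\rho\|\theta-\theta'\|
\end{equation}
whenever $\theta,\theta'$ are supported on a set $T\supset S^*$ with $|T\setminus S^*|\le k$. Put
\[
C_0=\frac2{1-\sqrt q},\qquad C_\gamma=\frac{C_0}{1-q},\qquad C_\lambda=\max\Big\{\frac{L^3}{1-q},\ C_\gamma+1\Big\}.
\]
Choose $C_s\ge\max\{2C_0^2,\,2L^2q^{-2L}\}$ so large that $C_s/b^2\ge16\cdot4^{-b/L}$ for all $b\ge1$. From \eqref{L} and $Lr+1\le(L+1)^r$ we also have
\begin{equation}\label{depth}
2(Lr+1)^3q^{Lr}\le4^{-r},\qquad r\ge1 .
\end{equation}

\subsection{One step}
The first lemma adapts the thresholding arguments of \citet{Nd20} and \citet{Liu26} to a general comparison point.

\begin{lemma}[Thresholded step]\label{le:thr}
Let $f_b$ satisfy RSS$(2k+1)$. Let $\theta^\circ$ be supported on $S^*$, and suppose $z^\circ=G_b(\theta^\circ)$ has $|z_j^\circ|\le(1-q)\tau$ for $j\notin S^*$. Suppose $\theta$ has at most $k$ nonzero entries outside $S^*$ and $q\|\theta-\theta^\circ\|\le\tau\sqrt k$. Then $\theta^+=\cT_\tau G_b(\theta)$ has at most $k$ nonzero entries outside $S^*$, and
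\[
\|\theta^+-P_*z^\circ\|\le q\|\theta-\theta^\circ\|+\tau\sqrt s .
\]
The last term can be omitted if $|z_j^\circ|\ge\tau/(1-q)$ for all $j\in S^*$.
\end{lemma}

\begin{proof}
Write $z=G_b(\theta)$. If $j\notin S^*$ and $|z_j|\ge\tau$, then $|z_j-z_j^\circ|\ge q|z_j|$. Hence $|\theta_j^+|\le|z_j-z_j^\circ|/q$ for all $j\notin S^*$.

For $j\in S^*$ we always have $|\theta_j^+-z_j^\circ|\le|z_j-z_j^\circ|+\tau$. If $|z_j^\circ|\ge\tau/(1-q)$, then $|z_j|<\tau$ forces $|z_j-z_j^\circ|\ge q|z_j^\circ|$. In that case $|\theta_j^+-z_j^\circ|\le|z_j-z_j^\circ|/q$.

Suppose $\supp(\theta^+)\setminus S^*$ contained a set $F$ of size $\lfloor k\rfloor+1$. Applying \eqref{contract} with $T=S^*\cup\supp(\theta)\cup F$ would give
\[
\tau\sqrt k<\|\theta^+_F\|\le(\rho/q)\|\theta-\theta^\circ\|\le q\|\theta-\theta^\circ\|,
\]
a contradiction. We may therefore apply \eqref{contract} with $T=S^*\cup\supp(\theta)\cup\supp(\theta^+)$. The coordinatewise bounds then give both claims.
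\end{proof}

For a step with frozen support, let $\theta_{b+1}$ be supported on $S$ and let $\theta_b=P_SG_b(\theta_{b+1})$. Then
\[
\theta_b-\theta_b^\circ=P_S\{G_b(\theta_{b+1})-G_b(\theta_{b+1}^\circ)\}+(P_S-P_*)z_b^\circ .
\]
If $b\le Lr$ and $|S\setminus S^*|\le16\cdot4^{-r}s$, the choice of $C_s$ lets us apply \eqref{contract} with $T=S\cup S^*$. This gives
\begin{equation}\label{frozen}
\|\theta_b-\theta_b^\circ\|\le q\|\theta_{b+1}-\theta_{b+1}^\circ\|+\|P_{S\triangle S^*}z_b^\circ\| .
\end{equation}

\subsection{The pilot}
Let $(\gamma_i,\tau_i)$ be the successive values of $(\gamma,\tau)$. We claim that $\|\gamma_i-\beta^*\|\le C_0\sqrt s\,\tau_i$, and that $\gamma_i$ has at most $C_0^2s$ nonzero entries outside $S^*$.

Applying \eqref{contract} to $0$ and $\beta^*$ gives $(1-\rho)\|\beta^*\|\le\sqrt s(\|G_1(0)\|_\infty+\nu)\le2\sqrt s\,\tau_0$. This proves the claim for $i=0$. For the induction step, use Lemma~\ref{le:thr} with $\theta^\circ=\beta^*$, $k=C_0^2s$ and $\tau=\tau_{i+1}\ge\sqrt q\,\tau_i$. It gives the sparsity claim and
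\[
\|\gamma_{i+1}-\beta^*\|\le\sqrt q\,C_0\sqrt s\,\tau_{i+1}+\sqrt s\,\tau_{i+1}+\sqrt s\,\nu\le C_0\sqrt s\,\tau_{i+1}.
\]
At termination,
\begin{equation}\label{pilot}
\|\gamma-\beta^*\|\le C_\gamma\sqrt s\,\nu .
\end{equation}
The last line of the algorithm now ensures $\|\hat\beta-\beta^*\|\le3\sqrt s\lambda$.

\subsection{The sweeps}
Assume $\bmin\ge2\lambda/(1-q)$. Let $\theta^{(r)}$ be the iterate after $r$ sweeps and put $e_r=\|\theta^{(r)}-\theta_1^\circ\|$. Since $\|\cT_\lambda\gamma-\beta^*\|\le\|\gamma-\beta^*\|+\sqrt s\lambda$, we have $e_0\le2\sqrt s\lambda$. We prove by induction that
\begin{equation}\label{ind}
e_r\le2^{1-r}\sqrt s\lambda\quad(r\le R_0),\qquad e_r\le\lambda/2\quad(r\ge R_0).
\end{equation}
At $r=R_0$ the first bound implies the second.

\paragraph{Sparsity}
Consider sweep $r$, and write $S=\supp(\theta^{(r-1)})$ and $D=\theta^{(r-1)}-\theta_1^\circ$. If $j\in S\setminus S^*$, then $|D_j|\ge\lambda$. If $j\in S^*\setminus S$, then $|D_j|\ge|\beta_j^*|-\nu\ge|\beta_j^*|/2\ge\lambda$. In both cases $|z^\circ_{b,j}|\le|\beta_j^*|+\nu b^3\le3b^3|D_j|$. Therefore
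\begin{equation}\label{symdiff}
|S\triangle S^*|\le e_{r-1}^2/\lambda^2,\qquad \|P_{S\triangle S^*}z_b^\circ\|\le3b^3e_{r-1}.
\end{equation}
By the induction hypothesis, $|S\triangle S^*|\le16\cdot4^{-r}s$ for $r\le R_0$, and $S=S^*$ for $r>R_0$. So \eqref{frozen} applies to every frozen step of the sweep.

\paragraph{Error bound}
Let $B_r=\min(Lr,B)$, and denote the iterates of this sweep by $\theta_{B_r+1}=\theta^{(r-1)},\ldots,\theta_1=\theta^{(r)}$. Iterating \eqref{frozen} and using \eqref{symdiff} and \eqref{L}, we obtain
\begin{align*}
q^L\|\theta_{L+1}-\theta_{L+1}^\circ\|
&\le q^{B_r}\big(e_{r-1}+\|\theta_1^\circ-\theta^\circ_{B_r+1}\|\big)+3e_{r-1}\sum_{b>L}b^3q^{b-1}\\
&\le\tfrac14e_{r-1}+q^{B_r}\|\theta_1^\circ-\theta^\circ_{B_r+1}\|=:E_r .
\end{align*}
For $r\le R_0$, Assumption~\ref{as:path} and \eqref{depth} give
\[
E_r\le\tfrac14e_{r-1}+4^{-r}\sqrt s\,\nu\le2^{1-r}\sqrt s\lambda .
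\]
For $r>R_0$ we have $B_r=B$ and $q^B\le4^{-R_0}\le1/(16s)$, so
\begin{equation}\label{late}
E_r\le\tfrac14e_{r-1}+\frac{\|\theta_1^\circ-\beta^*\|}{16s}\le\lambda/2 .
\end{equation}
In either case $\|\theta_{L+1}-\theta_{L+1}^\circ\|\le q^{-L}\sqrt s\lambda$.

For $b\le L$ we have $\|z_b^\circ-\beta^*\|_\infty\le(1-q)\lambda$, and hence $|z_{b,j}^\circ|\ge\lambda/(1-q)$ on $S^*$. Lemma~\ref{le:thr}, with $k=q^{-2L}s\ge4s$ and without its last term, therefore applies to each of the $L$ thresholded steps. Each step contracts by $q$, so $e_r\le E_r$. This proves \eqref{ind}.

Since $e_R\le\lambda/2$, the argument for \eqref{symdiff} gives $\supp(\theta^{(R)})=S^*$. The signs are correct because $\lambda/2+\nu<\bmin$. Also $\|\theta^{(R)}-\gamma\|\le\lambda/2+(1+C_\gamma)\sqrt s\,\nu\le2\sqrt s\lambda$, so $\hat\beta=\theta^{(R)}$. Iterating the first inequality in \eqref{late} gives the stated bound on $e_R$. \qed

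\section{Proof of Theorems \ref{th:linear} and \ref{th:glm}}
\subsection{Verify Assumption \ref{as:path}}
Suppose Assumption~\ref{as:rss} holds and $v$ is supported on $S^*\cup\{j\}$ for some $j$. In \eqref{back} we then have $\|u_i\|\le\rho^{i-b}\|v\|$. The right side of \eqref{back} equals $\sum_tw_t\xi_t$, with predictable weights $w_t=\eta u_i^\top x_t/n_i$ for $t\in\cI_i$. By \eqref{sizes},
\begin{equation}\label{weights}
\sum_tw_t^2=\eta^2\sum_{i=b}^B\frac{u_i^\top H_iu_i}{n_i}
\le\frac{8\eta^2M\|v\|^2}N\sum_{i\ge b}i^2\rho^{2(i-b)}\le\frac{Cb^2\|v\|^2}N .
\end{equation}
The weights remain predictable if $v$ is random but determined before $\cI_b$ begins.

Apply Lemma~\ref{le:mart} to the coordinates of each $z_b^\circ-\beta^*$ and of $G_1(\beta^*)-\beta^*=\eta\zeta_1$. There are $p(B+1)$ of these, and $\log\{p(B+1)/\alpha\}\lesssim\ell$. So outside an event of probability $\alpha/4$, Assumption~\ref{as:rss} implies Assumption~\ref{as:path}.

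Now take $b=1$. Apply Lemma~\ref{le:mart} to $P_*v$, for the vector $v$ in the theorem, and to a $1/2$-net of the unit sphere on $S^*$ of size at most $5^s$. Outside another event of probability $\alpha/4$, this gives \eqref{rates} with $\theta_1^\circ$ in place of $\hat\beta$. Under the signal condition, Theorem~\ref{th:general} yields
\[
\|\hat\beta-\theta_1^\circ\|\le\lambda/\ell+s^{-1}\|\theta_1^\circ-\beta^*\|\lesssim\sigma\sqrt{\log(1/\alpha)/N}.
\]
This proves part 1 of Theorem~\ref{th:linear}.

\subsection{Verify Assumption \ref{as:rss}}
Put $k_b=1+C_ss/b^2$. It suffices to consider the maximal sets $T$ in RSS$(k_b)$. There are at most $p^{k_b}$ of them, each of size at most $s+k_b$. By Lemma~\ref{le:design} with $\delta=1/2$, we need
\[
n_b\ge C\{s+\ell+(s/b^2)\log p\}.
\]
Since $B\lesssim\log(2s)\lesssim\min(s,\ell)$, we have $s\ell/B\gtrsim s+\ell$. The requirement therefore follows from \eqref{sizes} and $N\ge Cs\ell$. This proves part 2. \qed

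\subsection{Proof of Theorem \ref{th:glm}}
The Hessian of $f_b$ lies between $U^{-1}$ and $U$ times the block Gram matrix, so Assumption~\ref{as:rss} follows as above.

Write $H_b=\nabla^2f_b(\beta^*)$, $\Delta_b=\theta_b^\circ-\beta^*$ and $s'=s+\log(1/\alpha)$. By Taylor's theorem, \eqref{back} holds with $\zeta_i$ replaced by $\zeta_i-\Upsilon_i$, where
\[
|u^\top\Upsilon_i|\lesssim\frac1{n_i}\sum_{t\in\cI_i}|u^\top x_t|\,(x_t^\top\Delta_{i+1})^2 .
\]
The martingale part obeys \eqref{weights} up to a factor $U$. It remains to bound the remainder. Each event below can be given failure probability a small multiple of $\alpha$ by enlarging the constants.

Lemma~\ref{le:mart} and a net give $\|P_*\zeta_b\|\lesssim b\sqrt{s'/N}$ for all $b$. By \eqref{contract}, $\|\Delta_b\|\le\rho\|\Delta_{b+1}\|+\eta\|P_*\zeta_b\|$. Hence $\|\Delta_b\|\lesssim b\sqrt{s'/N}$.

By \eqref{four}, \eqref{sizes} and $N\ge s'^2$, every unit vector $u$ on $S^*$ has $n_b^{-1}\sum_{t\in\cI_b}(x_t^\top u)^4\lesssim b^2$. The Cauchy--Schwarz inequality now gives
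\[
|u_i^\top\Upsilon_i|\lesssim\|u_i\|\,i^3s'/N\le\|u_i\|\,i^3/\sqrt N .
\]
Summing over $i\ge b$, the remainder in \eqref{back} is at most $Cb^3\|v\|/\sqrt N$. This is absorbed by Assumption~\ref{as:path} and by \eqref{rates}, and the proof ends as in the linear case. \qed

\section{Proof of Theorem \ref{th:sharp}}
For the upper bound, fix a small $\delta\in(0,0.01)$ and put
\[
\tau^2=\frac{(1+3\delta)\sigma^2}{m_0N},\qquad \kappa=\tau\sqrt{2\log p},\qquad \kappa_s=\tau\sqrt{2\log s}.
\]
We choose $\delta$, depending only on $\varepsilon$, so that $\bmin\ge(1+\varepsilon)a^*$ implies
\begin{equation}\label{signal}
(1-2\delta)\bmin\ge(1+3\delta)\kappa+\kappa_s .
\end{equation}
A large integer $J$ will be fixed last. Constants $C_\delta$ may depend on $\delta$ but not on $J$. All probability statements are uniform over the model class.

Call the last $N'=\lfloor\delta N\rfloor$ observations the \emph{late segment}. Partition it as in Algorithm~\ref{alg}, with $(m,M)=(m_0/2,2M_0)$ and $\alpha=1/p$. In this section $G_b$, the oracle path and the pilot $\gamma$ refer to that segment. By the proof of Theorem~\ref{th:linear}, with probability tending to one Assumptions~\ref{as:rss} and~\ref{as:path} hold there with $\nu\le C_\delta\kappa$.

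The \emph{early segment} consists of the first $J$ groups of $n=\lfloor(1-\delta)N/J\rfloor$ observations. Let $\bar H_1,\ldots,\bar H_J$ be their normalized Gram matrices. Put
\[
\bar m=(1-\delta)m_0,\qquad h=\lceil2M_0/\bar m\rceil,\qquad k=sJ^4 .
\]
By Lemma~\ref{le:design} and $s\log p=o(N)$, with probability tending to one every principal submatrix of every $\bar H_i/\bar m$ of size at most $2k$ has spectrum in $[1,h]$. We work on these events.

\subsection{Predictable weights with the optimal variance}
Let $v$ be an $s$-sparse unit vector, and set $v_1=v$. For $i=1,\ldots,J$, put $a_i=J+h-i$ and define
\[
w_t(v)=\frac{x_t^\top v_i}{n\bar ma_i}\quad\text{for $t$ in group $i$},\qquad
\Big(I-\frac{\bar H_i}{\bar ma_i}\Big)v_i=v_{i+1}+d_i .
\]
Here $v_{i+1}$ keeps the $k$ entries of largest absolute value (all entries if $k\ge p$), and $d_i$ is the rest. These weights are predictable.

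For $a>1$ and $1\le x\le a$,
\[
\frac1a-\frac x{a^2}-\frac{(1-x/a)^2}{a-1}=\frac{(x-1)(a-x)}{a^2(a-1)}\ge0 .
\]
Apply this with $a=a_i\ge h$ to the eigenvalues of $\bar H_i/\bar m$ restricted to $\supp(v_i)\cup\supp(v_{i+1})$. We obtain
\[
n\bar m\sum_{t\text{ in group }i}w_t(v)^2+\frac{\|v_{i+1}\|^2}{a_i-1}\le\frac{\|v_i\|^2}{a_i},
\qquad \|v_{i+1}\|\le\Big(1-\frac1{a_i}\Big)\|v_i\| .
\]
Both inequalities telescope, because $a_{i+1}=a_i-1$. Hence
\begin{equation}\label{var}
\sum_tw_t(v)^2\le\frac1{n\bar mJ},\qquad \|v_{J+1}\|\le\frac hJ .
\end{equation}
Define the imbalance $\pi(v)=v-\sum_tw_t(v)x_t$, which equals $v_{J+1}+\sum_id_i$. Since $\|d_i\|_\infty\le\|v_{i+1}\|/\sqrt k\le1/\sqrt k$,
\begin{equation}\label{imb}
\|P_T\pi(v)\|\le\frac hJ+J\sqrt{\frac{2s}k}\le\frac{h+2}J=:\omega\qquad\text{whenever }|T|\le2s .
\end{equation}

\subsection{Corrected estimates and their noise}
For an $s$-sparse vector $\theta$, form a one-step correction in the manner of \citet{ZZ14}:
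\[
\Theta(v;\theta)=v^\top\theta+\sum_tw_t(v)(y_t-x_t^\top\theta).
\]
Substituting \eqref{model} gives
\begin{equation}\label{onestep}
\Theta(v;\theta)=v^\top\beta^*+Z(v)+\pi(v)^\top(\theta-\theta_1^\circ),
\qquad Z(v)=\sum_tw_t(v)\xi_t+\pi(v)^\top(\theta_1^\circ-\beta^*).
\end{equation}
By \eqref{imb}, the term $\pi(v)^\top(\theta-\theta_1^\circ)$ is at most $\omega\|\theta-\theta_1^\circ\|$ in absolute value. The noise $Z(v)$ does not depend on $\theta$.

The vector $\pi(v)$ is determined before the late segment begins. By \eqref{back}, applied to $P_*\pi(v)$, the whole of $Z(v)$ is therefore a sum with predictable weights. By \eqref{var}, \eqref{imb} and \eqref{weights}, the sum of their squares is at most
\[
\frac1{n\bar mJ}+\frac{C\omega^2}{N'}\le\frac{1+3\delta}{m_0N}
\]
when $J$ and then $N$ are large. So Lemma~\ref{le:mart} bounds each tail of $Z(v)$ at level $x$, on our events, by $e^{-x^2/(2\tau^2)}$.

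For each $A\subset[p]$ with $1\le|A|\le s$, fix a $\delta$-net $\mathcal V_A$ of the unit vectors supported on $A$, with $|\mathcal V_A|\le(3/\delta)^{|A|}$. For $A\subset S^*$, fix $v_A\in\mathcal V_A$ with $v_A^\top\beta^*\ge(1-\delta)\|\beta_A^*\|$. With probability tending to one,
\begin{equation}\label{noise}
\max_{v\in\mathcal V_A}Z(v)\le(1+\delta)\kappa\sqrt{|A|}\ \text{ for all }A,\qquad
Z(v_A)\ge-(\kappa_s+\delta\kappa)\sqrt{|A|}\ \text{ for all }A\subset S^* .
\end{equation}
Indeed, the two failure probabilities are at most $\sum_{i\ge1}(3p/\delta)^ip^{-(1+\delta)^2i}$ and $\sum_{i\ge1}p^{-\delta^2i}$. The second union bound runs over subsets of $S^*$ only, which is what produces $\sqrt{2\log s}$.

\subsection{Updating the support}
Given $\theta$, set $Q(\emptyset)=0$ and
\[
Q(A)=\max_{v\in\mathcal V_A}\Theta(v;\theta)-(1+2\delta)\kappa\sqrt{|A|}.
\]
Let $S^+(\theta)$ minimize, over $|S|\le s$, the criterion
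\[
\Psi(S)=\max\Big\{\max_{A\subset S}\{-Q(A)\},\ \max_{A\subset S^c,\,|A|\le s}Q(A)\Big\}.
\]
Write $e=\|\theta-\theta_1^\circ\|$. By \eqref{signal}, \eqref{onestep} and \eqref{noise},
\[
Q(A)\le-\delta\kappa\sqrt{|A|}+\omega e\quad\text{if }A\cap S^*=\emptyset,\qquad
Q(A)\ge\delta\|\beta_A^*\|-\omega e\quad\text{if }A\subset S^* .
\]
Hence $\Psi(S^+)\le\Psi(S^*)\le\omega e$. Taking $A=S^+\setminus S^*$ in $\Psi(S^+)$ gives $\delta\kappa\sqrt{|S^+\setminus S^*|}\le2\omega e$. Taking $A=S^*\setminus S^+$ gives $\delta\|\beta^*_{S^*\setminus S^+}\|\le2\omega e$. In terms of the selection error
\[
d(S)=\|\beta^*_{S^c}\|+\kappa\sqrt{|S\setminus S^*|},
\]
we have shown that, simultaneously for all $s$-sparse $\theta$,
\begin{equation}\label{update}
d(S^+(\theta))\le(4\omega/\delta)\|\theta-\theta_1^\circ\| .
\end{equation}
Since $\bmin\ge\kappa$, we also have $\kappa\sqrt{|S\triangle S^*|}\le d(S)$.

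\subsection{Iteration}
Let $S_0$ index the $s$ largest entries of $\gamma$ in absolute value. For $r=1,\ldots,R_0$, put $S=S_{r-1}$ and start from $P_S\gamma$. Apply $P_SG_b$ for $b=Lr,\ldots,1$, call the result $\theta$, and set $S_r=S^+(\theta)$. The selector is $\hat S=S_{R_0}$.

By \eqref{pilot} and $\|P_{S_0}\gamma-\beta^*\|\le2\|\gamma-\beta^*\|$, we have $d(S_0)\le C_\delta\sqrt s\,\kappa$. We claim that $d(S_r)\le2^{-r}\sqrt s\,\kappa$ for $r\ge1$.

In round $r$ we have $|S\setminus S^*|\le4^{1-r}s$. This follows from the claim at $r-1$, or from $|S_0|=s$ when $r=1$. So \eqref{frozen} applies to every step of the round. Moreover,
\[
\|P_{S\triangle S^*}z_b^\circ\|\le\|\beta^*_{S^c}\|+\nu b^3\sqrt{|S\triangle S^*|}\le C_\delta b^3d(S),
\]
and the starting point satisfies $\|P_S\gamma-\theta^\circ_{Lr+1}\|\le d(S)+\{C_\gamma+(Lr+1)^3\}\sqrt s\,\nu$. Iterating \eqref{frozen} and using \eqref{depth} and \eqref{update}, we obtain
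\[
d(S_r)\le\omega C_\delta\{d(S_{r-1})+4^{-r}\sqrt s\,\kappa\}.
\]
Since $\omega=(h+2)/J$, a sufficiently large fixed $J$ gives the claim for $r=1$ and closes the induction. Thus $d(\hat S)\le\kappa/4$, which forces $\hat S=S^*$.

\subsection{Lower bound}
This half is classical, and we include the usual swapping argument. Take independent $\mathcal N(0,m_0I_p)$ covariates and $\mathcal N(0,\sigma^2)$ noise. Let $S^*$ be uniform among the sets of size $s$, with all nonzero coefficients equal to $a=(1-\varepsilon)a^*$. The Bayes rule minimizes the residual sum of squares over these vectors. Writing $X_j$ for the $j$th column of the design, it errs if
\[
2\xi^\top(X_j-X_i)>a\|X_j-X_i\|^2\quad\text{for some }i\in S^*,\ j\notin S^* .
\]
Given $\xi$, the variables $\xi^\top X_j/(\sqrt{m_0}\|\xi\|)$ are independent standard normals. As $p-s\ge p/2$, the maximum of the left side is $2m_0Na^*(1+o_P(1))$. Since $\log p=o(N)$, the right side is $2m_0Na(1+o_P(1))$ uniformly in $i$ and $j$. The Bayes error therefore tends to one. \qed

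\section{Proof of Theorem \ref{th:summary}}
\paragraph{Two priors}
Put $d=s-1$, $n=\lfloor N/2\rfloor$, and
\[
\tau=\frac{m_0+M_0}2,\qquad r=\frac{M_0-m_0}{2(M_0+m_0)},\qquad \mu=\frac r{1-r^2}\sqrt{\frac d{2\tau N}} .
\]
Draw $\sigma'$, $\vartheta$ and $(\beta_2^*,\ldots,\beta_s^*)$ independently and uniformly from $[\sigma/2,\sigma]$, $[1/4,1/2]$ and $[A,2A]^d$, where $A$ will be large. The noise is $\xi=\sigma'e$ with $e\sim\mathcal N(0,I_N)$. For $j>s$ we set $\beta_j^*=0$, and the entries of column $j$ are $\mathcal N(0,\tau)$, independent of everything else.

Let $X$ denote the first $s$ columns. Its first $n$ rows are independent $\mathcal N(0,\tau I_s)$. Let $W$ be the submatrix formed by these rows and columns $2,\ldots,s$. Let $O\in\mathbb R^{N\times d}$ be $W(W^\top W)^{-1/2}$ padded with zero rows. With an independent $Z\sim\mathcal N(0,I_d)$, define
\begin{align*}
\text{Prior 0:}&\quad\beta_1^*=0,\qquad V=\vartheta O^\top e+\sqrt{1-\vartheta^2}\,Z;\\
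\text{Prior 1:}&\quad\beta_1^*=\sigma'\vartheta\mu,\qquad V=Z .
\end{align*}
Put $u=(0,V/\|V\|)\in\mathbb R^s$ and $\Gamma=\mathbf e_1u^\top+u\mathbf e_1^\top$, where $\mathbf e_1$ is the first coordinate vector. The remaining rows of $X$ are drawn independently from $\mathcal N(0,\tau(I_s-2r\Gamma))$.

For fixed $(\beta^*,\sigma',\vartheta)$, the vector $V$ is a function of the first $n$ observations and $Z$. The last covariance matrix has spectrum in $[m_0,M_0]$. So for large $A$ both priors are supported on $\mathcal P(\sigma\mu/8)$, and they give different sets $S^*$. It suffices to show that the two laws of \eqref{summary} are at total variation distance $o(1)$.

\paragraph{Reduction}
By rotation invariance, the inner products involving columns $j>s$ can be simulated from the Gram matrix of $(X,y)$, in the same way under both priors. That Gram matrix is determined by $X^\top X$, the least squares estimator $\tilde\beta\in\mathbb R^s$, and the residual sum of squares $N\tilde\sigma^2$.

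The coefficients $\beta_2^*,\ldots,\beta_s^*$ are independent of $(X,\xi,\beta_1^*)$. Hence, as $A\to\infty$ with $N$ fixed, $(\tilde\beta_2,\ldots,\tilde\beta_s)$ may be replaced by an independent uniform vector on $[A,2A]^d$ at vanishing cost in total variation. It remains to compare the laws of $(X,\tilde\beta_1/\tilde\sigma,\tilde\sigma)$.

\paragraph{Comparison}
The pair $(X,V)$ has the same law under both priors and is independent of $(\vartheta,\sigma')$. Under Prior 1, $e$ is independent of all these. Under Prior 0, Gaussian conditioning lets us write
\[
e=\vartheta OV+\sqrt{1-\vartheta^2}\,OZ'+(I-OO^\top)e',
\]
with standard normal vectors $Z',e'$ independent of each other and of $(X,V,\vartheta,\sigma')$. Under Prior 1 we set $e'=e$.

Let $w^\top=\mathbf e_1^\top(X^\top X)^{-1}X^\top$, so that $\tilde\beta_1=\beta_1^*+\sigma'w^\top e$. Since $s=o(N)$, the sample covariance of each half is within $o_P(1)$ of its conditional mean in operator norm. Also $\|V\|^2/d\to1$ in probability. Therefore
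\[
X^\top X=N\tau\{I-r\Gamma+o_P(1)\},\qquad X^\top OV=\sqrt{n\tau d}\,\{u+o_P(1)\}.
\]
As $\mathbf e_1^\top(I-r\Gamma)^{-1}u=r/(1-r^2)$, it follows that
\[
w^\top OV=\mu(1+o_P(1)),\qquad \|w\|=O_P(N^{-1/2})=o_P(\mu).
\]

Fix $(X,V,Z',e')$, and view $\phi=\tilde\beta_1/\sigma'$ and $\psi=\tilde\sigma/\sigma'$ as functions of $\vartheta$. They do not depend on $\sigma'$. Both $\|e-e'\|$ and $\|\partial e/\partial\vartheta\|$ are $O_P(\sqrt s)$. So under either prior, uniformly in $\vartheta\in[1/4,1/2]$,
\[
\phi=\mu\{\vartheta+o_P(1)\},\qquad \phi'=\mu\{1+o_P(1)\},\qquad \psi=1+o_P(1),\qquad \psi'=o_P(1).
\]
By a change of variables, the conditional law of $\tilde\beta_1/\tilde\sigma=\phi/\psi$ is within $o_P(1)$ of the uniform law on $[\mu/4,\mu/2]$ in total variation. Given $\vartheta$ as well, the law of $\tilde\sigma=\sigma'\psi$ is within $o_P(1)$ of the uniform law on $[\sigma/2,\sigma]$. Under both priors, $(X,\tilde\beta_1/\tilde\sigma,\tilde\sigma)$ is thus within $o(1)$ of the same product law. Since $\mu\asymp\sqrt{s/N}$, the theorem follows. \qed

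\section{Technical lemmas}
\begin{lemma}[Predictable sums]\label{le:mart}
Under Assumption~\ref{as:noise}, for predictable weights $w_1,\ldots,w_N$ and $x,V>0$,
\[
\PP\Big(\sum_tw_t\xi_t\ge x,\ \sum_tw_t^2\le V\Big)\le\exp\Big(-\frac{x^2}{2\sigma^2V}\Big).
\]
\end{lemma}
\begin{proof}
The process $\exp\{u\sum_{i\le t}w_i\xi_i-\frac12u^2\sigma^2\sum_{i\le t}w_i^2\}$ is a nonnegative supermartingale. Apply Markov's inequality with $u=x/(\sigma^2V)$.
\end{proof}
We always use this lemma by intersecting with a design event on which $\sum_tw_t^2\le V$. No conditioning on the design is involved.

\begin{lemma}[Designs]\label{le:design}
Let Assumption~\ref{as:design} hold. Let $\cI$ be a fixed block of size $n$, and put $H=n^{-1}\sum_{t\in\cI}x_tx_t^\top$. Fix $T\subset[p]$ and $\delta\in(0,1)$. With probability at least $1-2\cdot9^{|T|}e^{-c_\delta n}$, the spectrum of $H_{T,T}$ lies in $[(1-\delta)m_0,2M_0]$. For $x>0$, with probability at least $1-e^{-x}$,
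\begin{equation}\label{four}
\sum_{t\in\cI}(x_t^\top v)^4\le C\{n+(|T|+x)^2\}\quad\text{for all unit $v$ supported on }T .
\end{equation}
\end{lemma}
\begin{proof}
The matrix $\bar\Sigma=n^{-1}\sum_{t\in\cI}\EE(x_tx_t^\top\mid\cF_{t-1})$ has spectrum in $[m_0,M_0]$. For a fixed unit vector $v$, the summands of $v^\top(H-\bar\Sigma)v$ are conditionally sub-exponential martingale differences. Bernstein's inequality gives
\begin{equation}\label{bern}
\PP\big(|v^\top(H-\bar\Sigma)v|>\delta m_0/2\big)\le2e^{-c_\delta n}.
\end{equation}
The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere. Such a net exists with at most $9^{|T|}$ points, and the first claim follows.

For the second claim, fix $v$. Given $\cF_{t-1}$, the variable $|x_t^\top v|$ is stochastically dominated by $CK(1+|g_t|)$ with $g_t$ standard normal. Replace these variables one at a time, starting from the last. This shows that $\|(x_t^\top v)_{t\in\cI}\|_4$ is stochastically dominated by $CK(n^{1/4}+\|g\|_4)$, where $g\sim\mathcal N(0,I_n)$.

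The function $\|g\|_4$ is $1$-Lipschitz and has mean at most $(3n)^{1/4}$. By Gaussian concentration, it exceeds $(3n)^{1/4}+\sqrt{2u}$ with probability at most $e^{-u}$. Take $u=x+|T|\log5$ and a union bound over a $1/2$-net. The supremum of a seminorm over the sphere is at most twice its maximum over this net, which gives \eqref{four}.
\end{proof}

\end{document}
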